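# The Exact Price of Attacker Data Manipulation in Security Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender who learns from attack records can be misled by an attacker who contributes some of them. The existing remedy for such partial deception assumes that the attacker does not anticipate the remedy. We determine what the defender can achieve when it does, and make three contributions. First, for a known ratio of deceptive to honest attacks, we construct a prior-free equilibrium of the large-sample deception game. In it the defender learns the true behavior and loses nothing, however large the ratio. Second, we show that any learning algorithm can be protected in this way from finitely many attacks, with a sample overhead logarithmic in the number of targets and independent of the ratio. Third, when the ratio is uncertain, we characterize the optimal limiting regret over all learning rules by a linear program. For Quantal Response attackers this becomes an exact formula involving two attacker types at a time. The resulting loss is at most proportional to the defender's *uncertainty* about the deceiver's share of the data, whatever the share itself.

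## 1 Introduction

Defenders in security games commonly fit a behavior model to past attacks and then plan against it [20]. Nguyen, Sinha and He [19] showed that a rational attacker hidden among boundedly rational ones can exploit this practice by adding misleading attacks. Butler, Nguyen and Sinha [2] proposed a defense: invert the deceiver's optimization, obtain an interval of possible behaviors, and play maximin against it.

That defense stays one level of reasoning ahead of an attacker who believes the defender to be naive. Its authors describe the fixed point, where each player anticipates the other, as extremely challenging to find because the defender has no prior, and they adopt a cognitive hierarchy instead. This leaves open how much of the value of learning survives against a deceiver who knows the defense.

We answer this question. The key observation is that the deceiver can add attacks but cannot remove any. By visibly wasting its budget on a decoy target, it can therefore *prove* what the other attackers did, and the defender can make it worthwhile to supply that proof.

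Our *first contribution* is the fixed point sought in [2] (Theorem 1). In the large-sample model of that paper, a decoy attack and a skeptical defender form an equilibrium under every prior. The defender obtains her full-information utility.

Our *second contribution* treats finite data (Theorem 2). A linear-time test makes any learner behave almost exactly as it does on clean data, against every best response of the deceiver. This holds even if the deceiver supplies 99% of the attacks, and it needs no behavior model.

Our *third contribution* removes the assumption that the attack ratio is known (Theorem 3). We prove matching upper and lower bounds on the limiting minimax regret, outside a countable set of endpoints for the ratio. For Quantal Response there are no exceptional endpoints, and the value is explicit (Corollary 2). Under a continuity assumption, the theorem also covers unknown payoffs.

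## 2 Related Work

**Deception in Security Games.** Gan et al. [7,8] let the defender commit to a policy against an attacker who supplies all the data and can imitate any type. Theorems 2 and 3 adopt their idea of committing to a policy. Haghtalab et al. [12] limit manipulation by exploiting the attacker's discounting. In our model, which is that of [2,19], deception is free and is restrained only by the presence of honest attacks.

**Adversarial Learning.** Arbitrary contamination causes an error that does not vanish with more data [13]. With a contaminated majority, one needs a list of answers or some trusted data [3]. Work on strategic data includes distinguishing good from bad agents who transform their samples [21], and checking a contributor against its peers [4]. Milionis et al. [18] characterize strictly truthful recovery of manipulated signals by the disjointness of the types' feasible signal sets. Here those sets overlap, and the defender has no trusted sample, identifiable peers or payments.

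**Verifiable Evidence.** Skeptical beliefs that sustain full disclosure go back to Milgrom [17] and are treated generally in [11]. Theorem 1 applies that argument after showing that added attacks can serve as evidence. The incentive constraints in Theorem 3 are of the kind introduced in [1,10]. The closest large-data model is Gao's [9], in which a sender *deletes* observations and the receiver has a prior over finitely many states. Gao observes that full revelation obtains when the dataset size is known. Uncertain ability to manipulate also drives the information loss in [6]. What is new here is the treatment of added data, the finite-sample reduction for arbitrary learners, and the prior-free minimax value over a continuum of types.

## 3 Preliminaries

### 3.1 Stackelberg Security Games

There are $T\ge2$ targets and $1\le K<T$ resources. The defender chooses a coverage vector in $\mathbf X=\{\mathbf x\in[0,1]^T:\sum_i x_i\le K\}$. An attack on target $i$ yields
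$$U_i^d(x_i)=x_iR_i^d+(1-x_i)P_i^d,\qquad U_i^a(x_i)=x_iP_i^a+(1-x_i)R_i^a .$$
Rewards exceed penalties, and all payoffs are scaled to $[0,1]$. We write $|\mathbf v|$ for the sum of the coordinates of $\mathbf v$ and $\mathbf e_j$ for a unit vector. Vector inequalities, including strict ones, hold in every coordinate.

Non-deceptive, or *honest*, attackers draw targets from a distribution $q(\mathbf x;\theta)$. The unknown $\theta$ lies in a compact metric space $\Theta$. The main example is Quantal Response (QR) [16], where $\theta=\lambda\in[0,\Lambda]$ and
$$q_i(\mathbf x;\lambda)\propto e^{\lambda U_i^a(x_i)}.$$
Payoffs are *known* if they do not depend on $\theta$, as in [2].

### 3.2 Partial Behavior Deception Model

In the learning phase the defender deploys training strategies $\mathbf x^1,\dots,\mathbf x^M$. The deceiver sees all honest attacks. In each step it replaces the honest count vector $\mathbf n$ by any $\mathbf z$ with
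$$\mathbf z\ge\mathbf n,\qquad |\mathbf z|\le(1+f)|\mathbf n|. \tag{1}$$
The defender sees only $\mathbf z$. She does not know $|\mathbf n|$, so counting attacks does not expose deception. We call $\alpha=1/(1+f)$ the *honest share* and $t=(\theta,\alpha)$ the *type*.

As in [2], only planning-phase utility counts. In that phase the deceiver attacks a best target $j$, with ties broken in the defender's favor, and receives $u_t(\mathbf x)=\max_iU_i^a(x_i)$. This does not depend on $\alpha$, and we write $u$ when payoffs are known. The defender's utility and regret are
$$D_t(\mathbf x)=\alpha\sum_iq_i(\mathbf x;\theta)U_i^d(x_i)+(1-\alpha)U_j^d(x_j),\qquad L_t(\mathbf x)=\max_{\mathbf X}D_t-D_t(\mathbf x).$$
The regret lies in $[0,1]$ and is lower semicontinuous in $\mathbf x$. We assume:

- **(A1)** $q$ is positive and jointly continuous, and $\theta\mapsto(q(\mathbf x^m;\theta))_m$ is injective.
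- **(A2)** Payoffs are continuous in $\theta$, and $t\mapsto D_t$ is continuous in the supremum norm.

Injectivity says that clean data would identify $\theta$. Assumption (A2) holds for known payoffs, and for zero-sum games with payoffs continuous in $\theta$. For general-sum games with unknown payoffs it is a real restriction, since the deceiver's best target can jump.

Let $\mathbf x^+=\mathbf 0$ and $\mathbf x^-=(K/T,\dots,K/T)$. Then
$$u_t(\mathbf x^+)-u_t(\mathbf x^-)\ \ge\ g:=\tfrac KT\min_{\theta,i}(R_i^a-P_i^a)>0. \tag{2}$$

### 3.3 Fully Strategic Attackers

A *rule* $\pi$ maps observed data to a lottery over $\mathbf X$. Attackers observe the coverage vector that is drawn, so $u_t$ and $L_t$ extend to lotteries by expectation. The deceiver knows the rule. A *best response* maximizes $u_t(\pi(\mathbf z))$ subject to (1).

## 4 Recovering Non-Deceptive Attacker Behavior

In this section payoffs and $f$ are known, as in [2]. Proofs are in the appendix.

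### 4.1 The Fixed Point Equilibrium

We begin with the large-sample model of [2]. Here $\mathbf n^m=N_mq(\mathbf x^m;\theta)$ for unknown $N_m>0$, and counts are real numbers. By (1), the behaviors consistent with the data form the set
$$C(\mathbf z)=\{\theta:\ \alpha|\mathbf z^m|\,q(\mathbf x^m;\theta)\le\mathbf z^m\text{ for all }m\}.$$

Suppose that $\alpha\sum_i\max\{q_i(\mathbf x^m;\theta),q_i(\mathbf x^m;\theta')\}\le1$ for all $m$. Then some dataset is consistent with both $\theta$ and $\theta'$. Unless they share an optimal strategy, every rule has positive regret against *arbitrary* manipulation. The condition holds for all sufficiently close pairs when $f>0$, and for all pairs when $f\ge1$.

Rational manipulation is different. The *skeptical rule* considers all strategies that are optimal for some $\theta\in C(\mathbf z)$ and plays one that minimizes $u$.

**Theorem 1 (Fixed Point).** *Suppose that behavior is QR and $T\ge3$, or that every training strategy occurs twice. There are targets $j_1,\dots,j_M$ such that, for every $\theta$ and all $N_m$:*

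1. *spending the whole budget of step $m$ on $j_m$ is a best response to the skeptical rule;*
2. *the resulting data satisfy $C(\mathbf z)=\{\theta\}$, so the defender has zero regret.*

*These strategies form a perfect Bayesian equilibrium under every prior.*

The defender needs no commitment here, and neither player gains from a further level of reasoning.

### 4.2 Protecting Any Learner with Finite Data

From now on, each training strategy is deployed in two steps. Each step contains $N$ independent honest attacks, where $N$ is unknown. The honest counts are $\mathbf n^m,\mathbf n'^m$, and the observed integer counts are $\mathbf z^m,\mathbf z'^m$. Let $b(N)=\lfloor(1+f)N\rfloor$.

**Decoy test.** Given $\tau>0$, a pair $(\mathbf z,\mathbf z')$ passes if $|\mathbf z|=b(\hat N)$ for an integer $\hat N\ge1$ and, for some target $j$, the vector $\hat{\mathbf n}=\mathbf z-(b(\hat N)-\hat N)\mathbf e_j$ satisfies
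$$0\le\hat n_j=\min_i\hat n_i,\qquad \sqrt{z'_j}\le\sqrt{\hat n_j}+\tau. \tag{3}$$
The test then returns $\hat{\mathbf n}$ for the first such $j$.

The second condition audits the claim that the entire budget went to $j$. Sampling noise still lets the deceiver divert a few attacks. The first condition forces the decoy to be the *rarest* target, which keeps the diversion near the noise level of every other target.

**Lemma 1.** *Suppose that $|\sqrt{n_i}-\sqrt{n'_i}|\le\tau$ for all $i$. Then some feasible pair passes. Every feasible pair that passes has $N-4\tau\sqrt{N/T}-4\tau^2\le\hat N\le N$ and*
$$\Delta(\mathbf n,\hat{\mathbf n}):=\sum_i\frac{(n_i-\hat n_i)^2}{\max\{n_i,\hat n_i\}}\le40\tau^2,$$
*where $0/0=0$.*

These are completeness and soundness properties, as in proof systems for distributions [5], except that the verifier has no clean samples.

Let $\mathcal A$ be any algorithm that maps $k$ attacks per training strategy to a coverage vector. For $\eta\in(0,1)$, set $\tau=2\sqrt{\log(16MT/\eta)}$ and define the rule `Decoy`:

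1. If any of the $M$ pairs fails the test, play a minimax strategy $\mathbf x^\perp\in\arg\min u$.
2. Otherwise, play $\mathbf x^+$ with probability $\eta/4$.
3. With the remaining probability, draw $k$ attacks without replacement from each $\hat{\mathbf n}^m$ and follow $\mathcal A$.

**Theorem 2 (Protection of Any Learner).** *Let $k'=k+4\log(8M/\eta)$ and $N\ge5120\,Mk'\tau^2/\eta^2$. For every $f\ge0$, all honest attack distributions, and every best response of the deceiver, the output of* `Decoy` *is within total variation distance $\eta$ of the output of $\mathcal A$ on clean independent attacks. In particular, its expected regret exceeds that of $\mathcal A$ by at most $\eta$.*

The theorem does not use (A1). For fixed $M$ and $\eta$, it requires $N=O(k\log T)$. A defender with clean data could simulate the deceiver, so rational deception changes the sample complexity by at most this logarithmic factor. Soundness does not use rationality: with high probability, an irrational attacker can only trigger the minimax strategy or supply nearly clean data.

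## 5 Optimal Defense under an Unknown Attack Ratio

Now the defender knows only that $t\in\mathcal T_a=\Theta\times[a,\bar a]$, where $0<a\le\bar a\le1$. Taking $\bar a=1$ allows the deceiver to be absent. We hold $\bar a$ fixed and define the *price of deception*
$$\mathsf R(a)=\lim_{N_0\to\infty}\ \inf_\pi\ \sup_{t\in\mathcal T_a,\ N\ge N_0}\ \sup_{\text{best responses}}\ \mathbb E\,L_t(\pi(\mathbf z,\mathbf z')).$$
The limit exists by monotonicity.

### 5.1 Characterizing the Price of Deception

The *footprint* of $t=(\theta,\alpha)$ is $\mathbf w_t=(\alpha\,q(\mathbf x^m;\theta))_m$. It records the fraction of the total attack capacity that honest attacks occupy at each target. If $\mathbf w_s<\mathbf w_t$, then in large samples type $s$ can copy anything that type $t$ does.

A *profile* $\mathbf p$ is an $M$-tuple of distributions over targets. Let $\mathsf V(a)$ be the infimum of $r$ over lotteries $(\sigma_t)_{t\in\mathcal T_a}$ and $(y_{\mathbf p})_{\mathbf p}$ satisfying
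$$L_t(\sigma_t)\le r\qquad\text{for all }t, \tag{4}$$
$$u_s(\sigma_s)\ge u_s(\sigma_t)\qquad\text{whenever }\mathbf w_s<\mathbf w_t, \tag{5}$$
$$u_s(\sigma_s)\ge u_s(y_{\mathbf p})\qquad\text{whenever }\mathbf w_s<\mathbf p. \tag{6}$$
This is an infinite linear program in which samples no longer appear. Constraint (5) rules out profitable imitation. Constraint (6) requires, for each profile, one reply that deters every type able to produce it.

**Theorem 3 (Price of Deception).** *Under (A1) and (A2),*
$$\mathsf V(a)\ \le\ \mathsf R(a)\ \le\ \lim_{a'\uparrow a}\mathsf V(a').$$
*Hence $\mathsf R(a)=\mathsf V(a)$ for all but countably many $a$. The lower bound holds even if the deceiver chooses among best responses in the defender's favor.*

The difficulty in the upper bound is that solutions of (4–6) can be discontinuous in the type, while sampling noise lets each type imitate its neighbors. We average a solution over rescalings of the footprint. Rescaling preserves the order in (5), so the average tolerates noise.

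### 5.2 Known Payoffs

With known payoffs, the program separates into pairs of types. Define
$$\rho(s,t)=\min\big\{\max\{L_s(y),L_t(y')\}:\ y,y'\text{ lotteries with }u(y)\ge u(y')\big\}.$$
This is the least regret at which the defender can keep $s$ from wanting to imitate $t$.

**Corollary 1.** *For known payoffs, with $s,t$ ranging over $\mathcal T_a$ and $\sup\emptyset=0$,*
$$\sup_{\mathbf w_s<\mathbf w_t}\rho(s,t)=\mathsf V(a)\le\mathsf R(a)\le\max_{\mathbf w_s\le\mathbf w_t}\rho(s,t).$$

**Corollary 2 (Quantal Response).** *For QR with known payoffs and every $a$,*
$$\mathsf R(a)=\max_{\mathbf w_s\le\mathbf w_t}\rho(s,t)\ \le\ \Big(1+\frac1{4v}\Big)(\bar a-a).$$
*Here $v>0$ is the least variance of $U_i^a(x_i^m)$ under $i\sim q(\mathbf x^m;\lambda)$ over $\lambda\in[0,\Lambda]$, for any fixed $m$ at which these utilities are not all equal.*

The price can be positive. Take a zero-sum game with two targets, one resource, attacker rewards $1$ and $1/2$, attacker penalties $0$, and $\lambda=0$. The unique optimal coverage is $(1,0)$ for $\alpha>2/3$ and $(2/3,1/3)$ for $\alpha<2/3$. These give the deceiver $1/2$ and $1/3$, respectively. A large deceiver thus prefers to look small, and $\mathsf R(a)>0$ whenever $a<2/3<\bar a$.

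### 5.3 Unknown Payoffs

With unknown payoffs, the defender may not know how to punish, so (6) can bind. For a small deceiver, an approximate punishment suffices.

**Corollary 3.** *Suppose that for each type $t=(\theta,1)$, every optimal strategy gives the deceiver more than $\min_{\mathbf X}u_t$. Then there is $f_0>0$ such that the price of deception is zero for every known ratio $f<f_0$.*

## 6 Conclusion

In the partial deception model, a fully strategic deceiver with known payoffs and known strength costs the defender nothing in the limit. When its strength is uncertain, Theorem 3 gives the loss. The regret guarantees assume that the deceiver best responds, and Theorems 2 and 3 assume that the defender can commit. We have not determined whether the factor $\log T$ in Theorem 2 is necessary, or when (4–6) can be solved efficiently.

## Appendix

### Proof of Theorem 1

By (A2), $L_t(\mathbf x)$ is jointly lower semicontinuous. For feasible $\mathbf z$, the set $\{(\theta,\mathbf x):\theta\in C(\mathbf z),\ L_{(\theta,\alpha)}(\mathbf x)=0\}$ is therefore nonempty and compact. So the skeptical rule $\pi$ is well defined.

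Let $\boldsymbol\zeta^m=N_m(q(\mathbf x^m;\theta)+f\mathbf e_{j_m})$. Since $\alpha|\boldsymbol\zeta^m|=N_m$, every $\theta'\in C(\boldsymbol\zeta)$ satisfies
$$q_i(\mathbf x^m;\theta')\le q_i(\mathbf x^m;\theta)\qquad\text{for all }m\text{ and }i\ne j_m. \tag{7}$$

If every training strategy occurs twice, use decoys $1$ and $2$ in its two occurrences. Then (7) covers all targets. Both sides sum to one, so equality holds, and (A1) gives $\theta'=\theta$.

For QR we may assume $\Lambda>0$, so (A1) gives a step $m$ with nonconstant attacker utilities. Fix one best and one worst target in that step, and let $j_m$ be a third target. The other decoys are arbitrary. We have
$$\partial_\lambda\log q_i=U_i^a-\sum_lq_lU_l^a,$$
which is positive at the best target and negative at the worst. Thus (7) gives both $\lambda'\le\lambda$ and $\lambda'\ge\lambda$.

In both cases $C(\boldsymbol\zeta)=\{\theta\}$. Every other feasible $\mathbf z$ has $\theta\in C(\mathbf z)$, so the rule minimizes over a larger set and $u(\pi(\mathbf z))\le u(\pi(\boldsymbol\zeta))$. On the equilibrium path, the data reveal $\theta$ and the reply is optimal. Off the path, the reply is optimal under a belief concentrated on some member of $C(\mathbf z)$. ∎

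### Proof of Lemma 1

*Completeness.* Choose $j\in\arg\min_i n_i$. Spend the whole first-step budget on $j$, and avoid $j$ in the second step. Then (3) holds with $\hat{\mathbf n}=\mathbf n$.

*Soundness.* Since $b$ is strictly increasing, $|\hat{\mathbf n}|=\hat N\le N$. Put $\ell=n_j-\hat n_j$, and put $d_i=\hat n_i-n_i\ge0$ for $i\ne j$. Then
$$0\le\sum_{i\ne j}d_i=\ell-(N-\hat N)\le\ell .$$
Because $n'_j\le z'_j$, condition (3) gives $\sqrt{n_j}\le\sqrt{\hat n_j}+2\tau$. Hence
$$\ell\le4\tau\sqrt{\hat n_j}+4\tau^2 .$$
The bound on $\hat N$ follows from $N-\hat N\le\ell$ and $\hat n_j\le N/T$.

Target $j$ contributes $\ell^2/n_j\le4(\sqrt{n_j}-\sqrt{\hat n_j})^2\le16\tau^2$ to $\Delta$. The other targets contribute $\sum_{i\ne j}d_i^2/\hat n_i$, which we bound in two cases.

- If $\sqrt{\hat n_j}\le5\tau$, then $\hat n_i\ge d_i$ bounds the sum by $\ell\le24\tau^2$.
- Otherwise, $\hat n_i\ge\hat n_j$ bounds it by $\ell^2/\hat n_j\le(4\tau+4\tau/5)^2<24\tau^2$. ∎

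### Proof of Theorem 2

Write $\mathrm{BC}(P,Q)=\sum_x\sqrt{P(x)Q(x)}$. This coefficient is multiplicative over products, does not decrease when a common map is applied, and satisfies $\mathrm{TV}^2\le1-\mathrm{BC}^2$. The next lemma uses the second-moment method for mixtures [14].

**Lemma 2.** *For integers $0\le d\le n$ with $n\ge1$, and $0<\nu\le1/2$,*
$$\mathrm{BC}\big(\mathrm{Bin}(n-d,\nu),\mathrm{Bin}(n,\nu)\big)^2\ge e^{-2\nu d^2/n}.$$

*Proof.* Let $Q$ be the law of $n$ independent Bernoulli$(\nu)$ bits. Obtain $P$ by setting the bits in a uniformly random $d$-subset $S$ to zero. Let $S'$ be an independent copy of $S$, and put $\beta=\nu/(1-\nu)\le2\nu$. Then
$$\mathbb E_Q(P/Q)^2=\mathbb E(1+\beta)^{|S\cap S'|}=\mathbb E_S\sum_{A\subseteq S}\beta^{|A|}\Pr(A\subseteq S')\le(1+\beta d/n)^d\le e^{2\nu d^2/n}.$$
By Jensen's inequality, $\mathrm{BC}(P,Q)=\mathbb E_P(P/Q)^{-1/2}\ge(\mathbb E_Q(P/Q)^2)^{-1/2}$. Summing the bits gives the claim. ∎

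**The deceiver passes the test.** Let $Z$ be binomial with mean $\mu$. The Chernoff bound on either tail at $y$ is $\exp(-(y\log(y/\mu)-y+\mu))$. Applying $\log x\ge1-1/x$ to $x=\sqrt{y/\mu}$ bounds this by $\exp(-(\sqrt y-\sqrt\mu)^2)$. Therefore
$$\Pr(|\sqrt Z-\sqrt\mu|>\tau/2)\le2e^{-\tau^2/4}.$$
Let $E$ be the event that the hypothesis of Lemma 1 holds for all $m$. A union bound gives $\Pr(E^c)\le4MTe^{-\tau^2/4}=\eta/4$.

Failing the test earns $u(\mathbf x^\perp)$. Passing earns at least $u(\mathbf x^\perp)+\eta g/4$ by (2). Passing is feasible on $E$, so on $E$ every best response passes.

**The subsample is nearly clean.** Fix honest data in $E$ and any passing response. Since $N\ge64\tau^2$ and $T\ge2$, Lemma 1 gives $\hat N\ge N/2$ for each $m$.

For the analysis, retain each record independently with probability $\nu=4k'/N\le1/2$. Do this both for $(\mathbf n^m)_m$ and for $(\hat{\mathbf n}^m)_m$. The retained counts are independent binomials. By Lemmas 1 and 2, the distance between the two resulting laws satisfies
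$$\mathrm{TV}^2\le2\nu\sum_m\Delta(\mathbf n^m,\hat{\mathbf n}^m)\le80M\nu\tau^2\le\eta^2/16 .$$

Each of these $2M$ datasets retains at least $2k'$ records in expectation. It therefore retains fewer than $k$ with probability at most $e^{-k'/4}\le\eta/(8M)$. Conditional on retaining at least $k$, a uniform ordered $k$-subsample of the retained records is, by symmetry, a uniform ordered $k$-subsample of the whole dataset. Hence the laws of the $k$-subsamples of $(\mathbf n^m)_m$ and $(\hat{\mathbf n}^m)_m$ differ by at most $\eta/4+\eta/4$.

Averaged over the honest data, the subsamples of $(\mathbf n^m)_m$ are exactly independent clean attacks. Adding $\eta/4$ for $E^c$ and $\eta/4$ for playing $\mathbf x^+$ gives the total $\eta$. ∎

### Proof of Theorem 3

**Lower bound.** Suppose that $\pi$ has expected regret at most $r$ for all $t\in\mathcal T_a$ and $N\ge N_0$, under some selection of best responses. For a large integer $B$, give type $t$ the sample size
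$$N_t=\lceil\alpha_tB+\sqrt B\,\rceil .$$
Let $\sigma_t^B$ be the resulting lottery, averaged over the honest data. Let $y^B_{\mathbf p}$ be the reply of $\pi$ when both steps of each training strategy $m$ show $\lfloor B\mathbf p^m\rfloor$. Constraint (4) holds for $\sigma^B$. The honest counts of type $t$, divided by $B$, converge in probability to $\mathbf w_t$.

Suppose that $\mathbf w_s<\mathbf w_t$. Summing coordinates gives $\alpha_s<\alpha_t$, so for large $B$,
$$N_s/\alpha_s\ge B+\sqrt B/\alpha_s\ge B+(\sqrt B+1)/\alpha_t\ge N_t/\alpha_t .$$
Draw the honest data of the two types independently. With probability tending to one, every honest count of $s$ is at most the corresponding count of $t$. On that event, the data chosen by $t$ are feasible for $s$. Hence $u_s(\sigma_s^B)\ge u_s(\sigma_t^B)-o(1)$.

Similarly, if $\mathbf w_s<\mathbf p$, then $\lfloor B\mathbf p\rfloor$ is feasible for $s$ with probability tending to one. Hence $u_s(\sigma_s^B)\ge u_s(y^B_{\mathbf p})-o(1)$.

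The lotteries on $\mathbf X$ form a weakly compact set. By Tychonoff's theorem, $(\sigma^B,y^B)$ has a cluster point in the product topology. Since $u_s$ is continuous and $L_t$ is lower semicontinuous, this point satisfies (4–6). Thus $\mathsf V(a)\le r$.

**Upper bound.** Fix $a'<a$ and a solution $(\sigma,y,r)$ of (4–6) on $\mathcal T_{a'}$. By (A1), $t\mapsto\mathbf w_t$ is a continuous injection on this compact set, so its inverse is uniformly continuous. By (A2),
$$\omega(d)=\sup_{\|\mathbf w_s-\mathbf w_t\|_\infty\le d}\max\{\|u_s-u_t\|_\infty,\|L_s-L_t\|_\infty\}$$
tends to zero with $d$.

Fix $\eta,\gamma\in(0,1)$ with $e^{-\gamma}a\ge a'$. For an integer $J$ and $\delta>0$, put $\kappa=e^{-\gamma/J}$ and $\varepsilon=1/J+2\omega(2\delta)$. Let $w_{\min}>0$ be the least footprint coordinate on $\mathcal T_a$. Choose $J$ large, and then $\delta$ small, so that
$$2\delta<(1-\kappa)w_{\min},\qquad 2\delta+\frac{2M\varepsilon}{\eta g}\le\gamma. \tag{8}$$

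*Step 1: averaging.* For $t=(\theta,\alpha)\in\mathcal T_a$ and $0\le h\le J$, let $t[h]=(\theta,\kappa^h\alpha)\in\mathcal T_{a'}$. Define $\bar\sigma_t=\frac1J\sum_{h=0}^{J-1}\sigma_{t[h]}$.

**Lemma 3.** *Let $s,t\in\mathcal T_a$. If $\kappa\mathbf w_s<\mathbf w_t$, then $u_s(\bar\sigma_t)\le u_s(\bar\sigma_s)+1/J$. If $\kappa\mathbf w_s<\mathbf p$, then $u_s(y_{\mathbf p})\le u_s(\bar\sigma_s)+1/J$.*

*Proof.* In the first case $\mathbf w_{s[h+1]}<\mathbf w_{t[h]}$. As $u_{s[h+1]}=u_s$, constraint (5) gives $u_s(\sigma_{t[h]})\le u_s(\sigma_{s[h+1]})$. Average over $0\le h<J$. The right side becomes
$$u_s(\bar\sigma_s)+\big(u_s(\sigma_{s[J]})-u_s(\sigma_{s[0]})\big)/J\le u_s(\bar\sigma_s)+1/J .$$
In the second case, (6) gives $u_s(y_{\mathbf p})\le u_s(\sigma_{s[h+1]})$, and the same average applies. ∎

*Step 2: a certificate.* Let $B$ be the largest observed total among the $2M$ steps. The *certificate* $\mathbf c$ of the data is given by $c_i^m=\min\{z_i^m,z_i'^m\}/B$. Note that $|\mathbf c^m|\le1$.

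**Lemma 4.** *Among the certificates feasible for the deceiver there is a coordinatewise least one, namely $c_i^{*m}=\min\{n_i^m,n_i'^m\}/\lfloor N/\alpha\rfloor$.*

*Proof.* Constraint (1) gives $\mathbf c\ge\mathbf c^*$. Since $|\mathbf n^m|=|\mathbf n'^m|$ and $T\ge2$, there are distinct $i,j$ with $n_i^m\ge n_i'^m$ and $n_j'^m\ge n_j^m$. Spend the whole budget on $i$ in the first step and on $j$ in the second. No minimum changes, and $B=\lfloor N/\alpha\rfloor$. ∎

*Step 3: the rule.* Call $\mathbf c$ *matched* if $\|\mathbf c-\mathbf w_t\|_\infty\le\delta$ for some $t\in\mathcal T_a$, and fix such a type $t(\mathbf c)$. For unmatched $\mathbf c$, fix a profile $\mathbf p(\mathbf c)\ge\mathbf c$. The rule plays a main lottery with probability $1-\eta$ and a bonus lottery with probability $\eta$:

| Certificate | Main lottery | Bonus lottery |
|---|---|---|
| matched | $\bar\sigma_{t(\mathbf c)}$ | $\mathbf x^-$ with probability $\lvert\mathbf c\rvert/(2M)$, otherwise $\mathbf x^+$ |
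| unmatched | $y_{\mathbf p(\mathbf c)}$ | $\mathbf x^-$ |

The small bonus makes approximate incentive constraints sufficient, in the spirit of [15].

*Step 4: best responses.* Let $s$ be the true type. We have $0\le N/\lfloor N/\alpha_s\rfloor-\alpha_s\le1/N$. By Hoeffding's inequality, $\|\mathbf c^*-\mathbf w_s\|_\infty\le\delta$ with probability $1-o(1)$ as $N_0\to\infty$, uniformly over $s$ and $N\ge N_0$.

Assume this event. Then $\mathbf c^*$ is matched, and $\hat s=t(\mathbf c^*)$ satisfies $\|\mathbf w_{\hat s}-\mathbf w_s\|_\infty\le2\delta$.

Let $\mathbf c\ge\mathbf c^*$ be the certificate of any best response. The vector $\mathbf w_{t(\mathbf c)}$ or $\mathbf p(\mathbf c)$, whichever applies, is at least $\mathbf w_{\hat s}-2\delta\mathbf 1$. By (8), it strictly exceeds $\kappa\mathbf w_{\hat s}$. Apply Lemma 3 to $\hat s$, and use $\|u_s-u_{\hat s}\|_\infty\le\omega(2\delta)$. This shows that choosing $\mathbf c$ instead of $\mathbf c^*$ gains at most $\varepsilon$ from the main lottery.

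By (2), an unmatched $\mathbf c$ loses at least $\eta g/2$ from the bonus, which exceeds $\varepsilon$ by (8). So $\mathbf c$ is matched. It then loses at least $\eta g(|\mathbf c|-|\mathbf c^*|)/(2M)$ from the bonus, and optimality forces
$$\|\mathbf c-\mathbf c^*\|_\infty\le|\mathbf c|-|\mathbf c^*|\le\frac{2M\varepsilon}{\eta g}.$$

For $t=t(\mathbf c)$, condition (8) now gives $\|\mathbf w_t-\mathbf w_s\|_\infty\le\gamma$. Hence $\|\mathbf w_{t[h]}-\mathbf w_s\|_\infty\le2\gamma$ for every $h$. By (4), $L_s(\bar\sigma_t)\le r+\omega(2\gamma)$. The expected regret is therefore at most
$$r+\omega(2\gamma)+\eta+o(1).$$
Letting $N_0\to\infty$ and then $\eta,\gamma\to0$ proves $\mathsf R(a)\le\mathsf V(a')$. Finally, $\mathsf V$ is nonincreasing in $a$, so it has at most countably many discontinuities. ∎

### Proof of Corollary 1

Let $r=\sup_{\mathbf w_s<\mathbf w_t}\rho(s,t)$. Constraints (4) and (5) give $\mathsf V(a)\ge r$.

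For the converse, the set $\{u(y):L_t(y)\le r\}$ is a nonempty compact interval $[l_t,h_t]$. If $\mathbf w_s<\mathbf w_t$, then $\rho(s,t)\le r$, so $l_t\le h_s$. As in isotonic regression, define
$$W_s=\sup\big(\{l_s\}\cup\{l_t:\mathbf w_s<\mathbf w_t\}\big)\in[l_s,h_s].$$
Choose $\sigma_s$ with $u(\sigma_s)=W_s$ and $L_s(\sigma_s)\le r$. Transitivity of the order gives (5), and $y_{\mathbf p}=\mathbf x^\perp$ gives (6). Thus $\mathsf V(a)=r$.

By (A2), $\rho$ is continuous. As $a'\uparrow a$, take pairs in $\mathcal T_{a'}$ that nearly attain $\mathsf V(a')$. A subsequence converges to a pair in $\mathcal T_a$ with $\mathbf w_s\le\mathbf w_t$. Theorem 3 then gives the last inequality. ∎

### Proof of Corollary 2

Let $s=(\lambda,\alpha)$ and $t=(\lambda',\alpha')$ satisfy $\mathbf w_s\le\mathbf w_t$. If $\alpha=\alpha'$, then $s=t$ and $\rho(s,t)=0$. So assume $\alpha<\alpha'$.

For each $m$ and $i$, the function
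$$\xi\mapsto\log(\alpha'q_i(\mathbf x^m;\xi))-\log(\alpha q_i(\mathbf x^m;\lambda))$$
is concave, positive at $\lambda$, and nonnegative at $\lambda'$. It is therefore positive on the segment between them, except possibly at $\lambda'$. Thus $(s,t)$ is a limit of strictly ordered pairs, and the two bounds in Corollary 1 coincide.

For the numerical bound, let $\mu(\lambda)$ be the honest attackers' expected utility at the chosen step $m$. Its derivative is a variance, so it is at least $v$. The vector $\alpha'q(\mathbf x^m;\lambda')-\alpha q(\mathbf x^m;\lambda)$ is nonnegative with mass $\alpha'-\alpha$. Hence, for some $\mu_0\in[0,1]$,
$$\alpha'(\mu(\lambda')-\mu(\lambda))=(\alpha'-\alpha)(\mu_0-\mu(\lambda)).$$
It follows that $\alpha'|\lambda'-\lambda|\le(\alpha'-\alpha)/v$.

For any $\mathbf x$, the $\lambda$-derivative of $\sum_iq_iU_i^d$ is a covariance of two $[0,1]$-valued variables, so its magnitude is at most $1/4$. Therefore
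$$\|D_s-D_t\|_\infty\le(\alpha'-\alpha)+\frac{\alpha'|\lambda'-\lambda|}4\le\Big(1+\frac1{4v}\Big)(\bar a-a).$$
Let $\mathbf x_s$ and $\mathbf x_t$ be optimal for $s$ and $t$. Then $L_s(\mathbf x_t)+L_t(\mathbf x_s)\le2\|D_s-D_t\|_\infty$. Using the better of these two strategies for both types gives $\rho(s,t)\le\|D_s-D_t\|_\infty$. ∎

### Proof of Corollary 3

By compactness and joint lower semicontinuity of $L$, there are $\mu>0$ and $a_0<1$ such that $u_t(\mathbf x)\ge\min u_t+\mu$ whenever $\alpha_t\ge a_0$ and $L_t(\mathbf x)=0$. Define $\omega$ as above on $\Theta\times[a_0,1]$, and then increase $a_0$ until $2\omega(1-a_0)\le\mu$.

Let $a_0\le a'<a=\bar a$. For $s\in\mathcal T_{a'}$, let $\sigma_s$ maximize $u_s$ over the compact set of strategies that are optimal for some $t\in\mathcal T_{a'}$ with $\mathbf w_t\ge\mathbf w_s$. These sets shrink as the footprint grows, so (5) holds. Every such $t$ has $\|\mathbf w_t-\mathbf w_s\|_\infty\le a-a'$, so (4) holds with $r=\omega(a-a')$. Taking $t=s$ shows that $u_s(\sigma_s)\ge\min u_s+\mu$.

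Given $\mathbf p$, all types with $\mathbf w_s<\mathbf p$ have footprints within $1-a_0$ of one another. If there is no such type, $y_{\mathbf p}$ is arbitrary. Otherwise, let $y_{\mathbf p}$ minimize the deceiver's utility for one of them. For each such $s$,
$$u_s(y_{\mathbf p})\le\min u_s+2\omega(1-a_0)\le u_s(\sigma_s),$$
which is (6). Hence $\mathsf V(a')\le\omega(a-a')$, which tends to zero as $a'\uparrow a$. Theorem 3 gives the claim with $f_0=1/a_0-1$. ∎
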